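# Deciding the existence of solutions to semi-affine variational inequalities with quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existence theorems for the semi-affine variational inequality usually give only sufficient conditions. This paper decides existence exactly when the data are rational and the feasible set in $\mathbb R^n$ is given by $m$ linear, convex quadratic or second-order cone constraints. Let $L$ be the input length, and let $k$ be the dimension of the span of the constraint Hessians, with cone constraints taken in squared form. For an arbitrary operator, existence is decided in time $2^{O(m)}L^{O(k+1)}$. Neither compactness nor a constraint qualification is needed, and both exponents have the optimal order under the Exponential Time Hypothesis. For a monotone operator, existence is decided and the least-norm solution is computed exactly in time $L^{O(k+1)}$, whatever the number of constraints. In particular, second-order cone programs with a bounded number of cones and arbitrarily many linear constraints can be solved exactly in polynomial time.

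**Keywords:** Semi-affine variational inequalities, solution existence, quadratic constraints, second-order cone, polynomial-time algorithm

## 1. Introduction

Let $\mathcal H=\mathbb R^n$, let $T$ be a linear operator on $\mathcal H$, let $c\in\mathcal H$, and let $K\subset\mathcal H$ be closed and convex. The *semi-affine variational inequality* is the problem

$$\text{find } x\in K \text{ such that } \langle Tx+c,y-x\rangle\ge 0\quad\forall y\in K. \tag{sAVI(T,c,K)}$$

We write Sol for its solution set. We consider the possibly empty sets

$$K=\{x\in\mathcal H\mid g_i(x)\le 0\ \ (i\in I_1),\quad \sqrt{h_i(x)}\le \ell_i(x)\ \ (i\in I_2)\}. \tag{1}$$

Here $I_1,I_2$ partition $\{1,\dots,m\}$, the $g_i$ are convex quadratic functions, the $h_i$ are nonnegative quadratic functions, and the $\ell_i$ are affine. "Quadratic" always means of degree at most two.

The problem was introduced by Tam [1], and Nghi [2] studied its stability under convex quadratic constraints. Gowda and Sossa [3] obtained solutions by degree theory. Vu [4] gave sufficient conditions in terms of the recession cone, and further conditions for the sets (1) with $I_2=\varnothing$ when $T$ is self-adjoint and positive semidefinite. These results leave undecided the problems that violate their hypotheses. General quantifier elimination decides every instance, but its cost is exponential in $n$.

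Efficient methods are known in special cases. On polyhedra, existence is NP-complete [5], while the monotone case reduces to convex quadratic programming and is polynomial [6]. Anagnostides, Panageas and Yan [7] recently computed approximate solutions in polynomial time for an arbitrary $T$ on the Euclidean ball, where a solution always exists.

The closest techniques concern quadratic systems. Barvinok [8] and Grigoriev and Pasechnik [9] treated a bounded number of quadratic equations in polynomial time, and Bienstock [10] applied this to optimization. Vavasis [11] obtained short solutions for one quadratic inequality on a polyhedron. Nie and Ranestad [12] computed the algebraic degree of generic quadratically constrained programs. Porkolab and Khachiyan [13] decided semidefinite feasibility in polynomial time when the number of variables or the matrix order is fixed.

Our objective is to settle the existence question for (1) with rational data. Put $g_i=h_i-\ell_i^2$ for $i\in I_2$, and let

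$$k=\dim\operatorname{span}\{\nabla^2g_1,\dots,\nabla^2g_m\}. \tag{2}$$

Linear constraints do not contribute to $k$, and any number of ball constraints contribute only one dimension. With $L$ denoting the input length, we prove the following.

- For arbitrary $T$, existence is decidable in time $2^{O(m)}L^{O(k+1)}$ (Theorem 3.1).
- For monotone $T$, existence is decidable and the least-norm solution is exactly computable in time $L^{O(k+1)}$ (Theorem 3.2).
- Under the Exponential Time Hypothesis, neither exponent in the first bound can be made sublinear (Theorem 3.3). In the second bound, an exponent linear in $k$ is needed just to write the minimal polynomials of the solution (Example 4.2).

For fixed $m$ and under Slater's condition, polynomial decidability can also be deduced from [9] by the lifting used in Lemma 3.2. The main additional difficulties are degenerate constraints and an unbounded number of inequalities. We handle them through an explicit rational parametrization for quadratic systems on polyhedra (Lemma 3.1).

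Section 2 collects the tools, Section 3 proves the theorems, Section 4 gives examples, and Section 5 concludes.

## 2. Notations and preliminary results

From now on, $K$ is given by (1) and all data are rational. The number $L\ge2$ is the length of their dense binary encoding, so $n,m\le L$. Time is measured in bit operations. A real algebraic number is represented by its minimal polynomial and an isolating interval. The closed ball with center $x$ and radius $\rho$ is denoted by $B(x,\rho)$.

**Definition 2.1.** The number $k$ in (2) is the *Hessian dimension* of (1). The operator $T$ is *monotone* if $\langle Tv,v\rangle\ge0$ for all $v\in\mathcal H$. It need not be self-adjoint.

**Lemma 2.1** ([14, Theorem 14.16]). *Fix $w$. Consider a prenex formula over $\mathbb R$ with $l$ free variables and $w$ quantifier blocks of sizes $k_1,\dots,k_w$. Suppose it involves at most $s\ge2$ integer polynomials of degree at most $d\ge2$ and coefficient bit size at most $\tau$. Put $e=(l+1)\prod_j(k_j+1)$.*

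*An equivalent quantifier-free formula can be computed in time $(sd)^{O(e)}$ times a polynomial in $\tau$ and the length of the formula. Its polynomials have degree $d^{O(e)}$ and bit size $\tau d^{O(e)}$.*

It will be important that the last two bounds do not depend on $s$.

Solutions need not have Lagrange multipliers, so we relax the constraints. For $\eta\ge0$, put

$$\phi_{i,\eta}=g_{i,\eta}=g_i-\eta\quad(i\in I_1),$$

$$\phi_{i,\eta}=\sqrt{h_i+\eta^2}-\ell_i-2\eta,\qquad g_{i,\eta}=g_i-4\eta\ell_i-3\eta^2\quad(i\in I_2),$$

and $K_\eta=\{x\mid\phi_{i,\eta}(x)\le0\ \forall i\}$. The functions $\phi_{i,\eta}$ are convex, are smooth for $\eta>0$, and satisfy $\phi_{i,\eta}\le\phi_{i,0}-\eta$. The sets $K_\eta$ decrease to $K_0=K$ as $\eta\downarrow0$. For $\eta>0$, every point of $K$ is a Slater point of $K_\eta$.

For $i\in I_2$, the inequality $\phi_{i,\eta}\le0$ is equivalent to the pair $g_{i,\eta}\le0$, $\ell_i+2\eta\ge0$. Moreover,

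$$g_{i,\eta}=\phi_{i,\eta}\cdot\big(\sqrt{h_i+\eta^2}+\ell_i+2\eta\big),$$

and the second factor is positive on $K_\eta$ when $\eta>0$. In that case the gradients of $g_{i,\eta}$ and $\phi_{i,\eta}$ at an active constraint are positive multiples of each other.

Consider the following system in $(x,\lambda,r,\varepsilon,\eta)$:

$$\begin{cases}\varepsilon\ge0,\quad\eta\ge0,\quad x\in K_\eta,\quad\lambda\in\mathbb R^m_+,\quad\sum_i\lambda_ig_{i,\eta}(x)=0,\\ Tx+\varepsilon x+c+\sum_i\lambda_i\nabla g_{i,\eta}(x)=r.\end{cases}\tag{3}$$

The next lemma is a sequential multiplier rule in the spirit of [15].

**Lemma 2.2.** *A point $\bar x$ belongs to* Sol *if and only if there is a sequence of solutions of (3) with $\varepsilon=0$, $\eta>0$ and $(x,r,\eta)\to(\bar x,0,0)$.*

*Proof.* Along such a sequence, $r-Tx-c$ is normal to $K_\eta$ at $x$. Since $K\subset K_\eta$, we have $\langle Tx+c-r,y-x\rangle\ge0$ for all $y\in K$. The limit $\bar x$ lies in $K$ and is therefore a solution.

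Conversely, let $\bar x\in\mathrm{Sol}$. Then $\bar x$ is the projection of $w=\bar x-T\bar x-c$ onto $K$. Let $x_\eta$ be the projection of $w$ onto $K_\eta$. We have $\|x_\eta-w\|\le\|\bar x-w\|$, and all cluster points as $\eta\downarrow0$ lie in $K$. Hence $x_\eta\to\bar x$. By Slater's condition, $w-x_\eta$ is a nonnegative combination of the active gradients. Thus (3) holds with $\varepsilon=0$ and $r=Tx_\eta+c+w-x_\eta\to0$. □

We also need Tikhonov regularization (see [16]).

**Lemma 2.3.** *Let $T$ be monotone and $x_0\in K$. For $\varepsilon>0$ and $\eta\ge0$, the problem* sAVI$(T+\varepsilon I,c,K_\eta)$ *has a unique solution $x(\varepsilon,\eta)$, and:*

(i) *$\varepsilon\|x(\varepsilon,\eta)-x_0\|\le\|Tx_0+\varepsilon x_0+c\|$, and $x(\varepsilon,\eta)\to x(\varepsilon,0)$ as $\eta\downarrow0$;*

(ii) *if* $\mathrm{Sol}\neq\varnothing$, *then $x(\varepsilon,0)$ tends to the least-norm solution $x^*$ as $\varepsilon\downarrow0$;*

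(iii) *if* $\mathrm{Sol}=\varnothing$, *then $\|x(\varepsilon,0)\|\to\infty$ as $\varepsilon\downarrow0$.*

*Proof.* Existence and uniqueness follow from strong monotonicity [16, Theorem 2.3.3]. Testing with $x_0$ gives the bound in (i). Every cluster point as $\eta\downarrow0$ solves the regularized problem on $K$, which gives the limit.

For $\bar x\in\mathrm{Sol}$, adding the inequalities for $\bar x$ and $x(\varepsilon,0)$ yields $\|x(\varepsilon,0)\|\le\|\bar x\|$. Every cluster point of $x(\varepsilon,0)$ as $\varepsilon\downarrow0$ lies in Sol, which is closed and convex by monotonicity. This proves (ii) and (iii). □

## 3. Main results

Our first lemma replaces the many unknowns of a quadratic system by a few parameters. Elimination through Lagrange multipliers goes back to [8], [9], and the use of faces to [11]. The Vandermonde construction below is related to the rank-preserving maps of [17].

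Let $P\subset\mathbb R^N$ be a polyhedron given by linear equations and inequalities, and let $Q_1,\dots,Q_p$ be quadratic functions. For a subset $J$ of the inequalities, let $E_J$ be the affine space defined by the equations of $P$ and by equality in the members of $J$. We discard those $J$ for which $E_J$ is empty. For $\omega=(\kappa,s,t)\in\mathbb R^{3p}$, put

$$\gamma(\xi)=(1,\xi,\dots,\xi^{N-1}),\qquad a(s,t)=\sum_{j=1}^pt_j\gamma(s_j),$$

$$\Lambda_\omega(z)=\tfrac12\|z-a(s,t)\|^2+\sum_{j=1}^p\kappa_jQ_j(z).$$

Call $\kappa$ *admissible* for $J$ if the Hessian of $\Lambda_\omega|_{E_J}$ is nonsingular. In that case, let $z_J(\omega)$ be the unique critical point of $\Lambda_\omega|_{E_J}$. If $E_J$ is a point, every $\kappa$ is admissible.

**Lemma 3.1.** *For every $z_0\in P$ and $\delta>0$, there exist $J$ and $\omega$, with $\kappa$ admissible for $J$, such that*

$$z_J(\omega)\in P\quad\text{and}\quad Q_j(z_J(\omega))\le Q_j(z_0)+\delta\quad(j=1,\dots,p).$$

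*Proof.* All sets in this proof are semialgebraic. We first show that, for every affine subspace $W\subset\mathbb R^N$ of codimension $d\ge1$,

$$\dim\{(s,t)\mid a(s,t)\in W\}\le2p-\min(d,p).\tag{4}$$

Let $\rho$ be the rank of $\gamma(s_1),\dots,\gamma(s_p)$ modulo the direction space of $W$. For fixed $s$, the possible $t$ form a set of dimension at most $p-\rho$. So the part with $\rho=d$ has dimension at most $2p-d$.

If $\rho<d$, choose $\rho$ of these vectors that are independent modulo the direction space. Together with that space they span a proper subspace of $\mathbb R^N$, and a proper subspace contains $\gamma(\xi)$ for only finitely many $\xi$. Thus the remaining $s_j$ have finitely many possible values. This part has dimension at most $\rho+(p-\rho)=p$, and (4) follows.

Now fix $J$ and $S\subset\{1,\dots,p\}$, and write $Q_S=(Q_j)_{j\in S}$. Let $X_{J,S}$ be the set of $(s,t,\theta)\in\mathbb R^{3p}$ with the following property: for some inadmissible $\kappa$ supported on $S$, the function $\Lambda_\omega|_{E_J}$ has a critical point $z$ with $Q_S(z)=\theta_S$. We claim that $\dim X_{J,S}<3p$.

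Since $\kappa=0$ is admissible, the inadmissible $\kappa\in\mathbb R^S$ form a proper algebraic subset. It has dimension at most $|S|-1$, and is empty if $S=\varnothing$. Fix such a $\kappa$, and let $d\ge1$ be the corank of the Hessian.

A critical point exists exactly when $a(s,t)$ lies in a certain affine subspace of codimension $d$. The critical points then form an affine space of dimension $d$, whose image under $Q_S$ has dimension at most $\min(d,p)$. By (4), the triples $(s,t,\theta_S)$ arising from this $\kappa$ form a set of dimension at most $2p$. Therefore

$$\dim X_{J,S}\le(|S|-1)+2p+(p-|S|)<3p.$$

By the claim and Sard's theorem, we can choose $(s,t,\theta)$ outside all the $X_{J,S}$ such that $Q_j(z_0)<\theta_j<Q_j(z_0)+\delta$ for all $j$, and $\theta_S$ is a regular value of $Q_S|_{E_J}$ for all $J,S$.

Let $z$ be a point nearest to $a(s,t)$ in the nonempty closed set $\{z\in P\mid Q_j(z)\le\theta_j\ \forall j\}$. Let $J$ and $S$ be the sets of linear and quadratic inequalities active at $z$. Then $z$ locally minimizes the distance on $\{z\in E_J\mid Q_S(z)=\theta_S\}$. By regularity, it is a critical point of $\Lambda_\omega|_{E_J}$ for some $\kappa$ supported on $S$. Since $(s,t,\theta)\notin X_{J,S}$, this $\kappa$ is admissible. Hence $z=z_J(\omega)$. □

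Let $f$ be a rational quadratic function on $\mathcal H$, whose encoding is counted in $L$. Define

$$\Gamma_f=\{(\varepsilon,\eta,\|r\|^2,\|x\|^2,f(x))\mid(x,\lambda,r,\varepsilon,\eta)\text{ solves (3)}\}\subset\mathbb R^5.$$

**Lemma 3.2.** *The set $\Gamma_f$ is a union of sets $\Gamma_{f,J}$, indexed by subsets $J$ of a set with at most $3m+2$ elements. Given $J$, a quantifier-free description of $\Gamma_{f,J}$ can be computed in time $L^{O(k+1)}$. Its polynomials have degree and bit size $L^{O(k+1)}$.*

*Proof.* We first rewrite (3) using only $O(k+1)$ nonlinear equations. Choose a basis $A_1,\dots,A_k$ among the Hessians, and write $\nabla^2g_i=\sum_j\beta_{ij}A_j$. Put $\mu_j=\sum_i\beta_{ij}\lambda_i$. Introduce new variables for the scalars

$$\langle A_jx,x\rangle\ \ (1\le j\le k),\qquad\eta^2,\quad\|r\|^2,\quad\|x\|^2,\quad f(x),$$

and for the vectors

$$\mu_jx\ \ (1\le j\le k),\qquad\varepsilon x,\quad\eta x,\quad\eta\lambda.$$

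Each scalar costs one quadratic equation. Each vector costs four, whatever its length. Indeed, $y=\mu u$ holds if and only if there are real $a,b$ with

$$a=\|u\|^2,\qquad b=\langle u,y\rangle,\qquad b=\mu a,\qquad\|y\|^2=\mu b,$$

because these equations imply $\|y-\mu u\|^2=0$.

In the enlarged vector of variables $z$, each $g_{i,\eta}(x)$ is affine, and so is the second line of (3). Complementarity is one further quadratic equation. Hence $\Gamma_f=\pi(Z)$, where $\pi$ selects five coordinates and

$$Z=\{z\in P\mid G_1(z)=\dots=G_q(z)=0\}.$$

Here the $G_j$ are quadratic, $q=O(k+1)$, and $P$ is given by linear equations and at most $3m+2$ linear inequalities. This description has length $L^{O(1)}$.

Apply Lemma 3.1 to the $p=2q+11$ functions $\pm G_j$, $\pm\pi_l$ and $\|z\|^2$. Let $\Gamma_{f,J}$ be the set of $v\in\mathbb R^5$ satisfying

$$\exists\rho\ \forall\delta>0\ \exists\omega:\quad\begin{cases}\kappa\text{ is admissible for }J,\quad z_J(\omega)\in P,\quad\|z_J(\omega)\|^2\le\rho,\\ \max_j|G_j(z_J(\omega))|\le\delta,\quad\|\pi z_J(\omega)-v\|_\infty\le\delta.\end{cases}\tag{5}$$

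Compactness gives $\Gamma_{f,J}\subset\pi(Z)$. Conversely, let $z_0\in Z$. There are finitely many $J$, so one of them is supplied by Lemma 3.1 for arbitrarily small $\delta$. Then $v=\pi z_0$ satisfies (5) with $\rho=\|z_0\|^2+1$.

By Cramer's rule, $z_J$ is a rational function of $\omega$ with degree and bit size $L^{O(1)}$. Admissibility means that the determinant in its denominator is nonzero. The numerators and this determinant can be computed by interpolation in time $L^{O(k+1)}$. Formula (5) has five free variables and blocks of sizes $1$, $1$ and $O(k+1)$. After clearing denominators, Lemma 2.1 completes the proof. □

Our first theorem makes no assumption on $T$.

**Theorem 3.1.** *Consider* sAVI(T,c,K) *with rational data, where $K$ is given by (1) and has Hessian dimension $k$.*

(i) *For a rational quadratic function $f$, the set $f(\mathrm{Sol})$ can be computed in time $2^{O(m)}L^{O(k+1)}$. It is returned as a finite union of points and intervals, whose finite endpoints are algebraic of degree and bit size $L^{O(k+1)}$. In particular, within this time one can decide whether* Sol *is nonempty and whether it is bounded.*

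(ii) *For fixed $k$, deciding whether* $\mathrm{Sol}\ne\varnothing$ *belongs to NP.*

(iii) *For fixed $k$, an exact solution can be computed in time $2^{O(m)}$ times a polynomial in $L$, whenever a solution exists.*

*Proof.* (i) By Lemma 2.2 and compactness, $y\in f(\mathrm{Sol})$ if and only if

$$\exists R\ \forall\tau>0\ \exists v\in\Gamma_f:\quad v_1=0,\quad0<v_2<\tau,\quad v_3<\tau,\quad v_4\le R,\quad|v_5-y|<\tau.\tag{6}$$

Let $Y_J\subset\mathbb R$ be defined by (6) with $\Gamma_{f,J}$ in place of $\Gamma_f$. Since there are finitely many $J$, we have $f(\mathrm{Sol})=\bigcup_JY_J$. The number of variables in (6) is an absolute constant. Lemmas 3.2 and 2.1 therefore describe each $Y_J$ by univariate polynomials in time $L^{O(k+1)}$, and isolating their roots gives the required output. For the last assertion, take $f(x)=\|x\|^2$.

(ii) Take $f=0$. An index $J$ with $Y_J\ne\varnothing$ is a certificate of at most $3m+2$ bits, and it can be checked in time $L^{O(k+1)}$.

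(iii) Find such a $J$ and substitute (5) into (6). The resulting formula has polynomial length, and its number of variables depends only on $k$.

Select its existential witnesses by definable choice [18, Chapter 6]. That is, choose one coordinate at a time, using a fixed first-order rule that picks a point from a nonempty semialgebraic subset of the line. This gives semialgebraic functions $v(\tau)$, $\rho(\tau)$ and $\omega(\tau,\delta)$.

Bounded semialgebraic functions of one variable have one-sided limits. Hence

$$z(\tau)=\lim_{\delta\downarrow0}z_J(\omega(\tau,\delta))$$

exists, belongs to $Z$, and satisfies $\pi z(\tau)=v(\tau)$. By (6), its $x$-component is bounded and so converges as $\tau\downarrow0$. The limit belongs to Sol by Lemma 2.2.

Each coordinate of this limit is defined by a formula of polynomial length whose number of variables depends only on $k$. By Lemma 2.1, it can be computed in polynomial time. □

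The following consequence replaces the unspecified radius in [4, Lemma 2.1] by one that is known in advance.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, a solvable problem has a solution of norm at most $2^{L^{O(k+1)}}$. For fixed $m$, existence can be decided, and an exact solution found if there is one, in polynomial time.*

*Proof.* Take $f(x)=\|x\|^2$. The minimum of $f$ on the closed set Sol is an endpoint in Theorem 3.1(i), so Cauchy's root bound applies to it. The second assertion follows from $k\le m$. □

For monotone operators, the factor $2^{O(m)}$ can be removed. The algorithm uses only the degree and size bounds of Lemma 3.2 and never constructs the sets $\Gamma_{f,J}$.

**Theorem 3.2.** *Consider* sAVI(T,c,K) *with rational data, where $K$ is given by (1) and has Hessian dimension $k$. Suppose that $T$ is monotone. In time $L^{O(k+1)}$ one can decide whether $K\neq\varnothing$, decide whether* $\mathrm{Sol}\ne\varnothing$, *and compute the least-norm solution exactly if it exists.*

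*Proof.* Call a number *moderate* if it has the form $2^{\pm N}$, where $N=L^{O(k+1)}$ is an integer computed from $L$ and $k$ alone. We shall use the following principle a bounded number of times in succession.

(∗) *Let $Y\subset\mathbb R$ be defined from $\Gamma_f$ and moderate constants by a fixed first-order formula. Then its boundary points are algebraic of degree and bit size $L^{O(k+1)}$. The absolute values of its nonzero boundary points lie between two moderate numbers.*

This follows from Lemmas 3.2 and 2.1 and Cauchy's bound, since the degree and size bounds do not depend on the number of polynomials. In particular, if such a set contains all sufficiently small positive numbers, then it contains all positive numbers up to a moderate threshold.

We also use the central-cut ellipsoid method [19, Theorem 3.2.1]. Given a convex set in a known ball and approximate separating hyperplanes at its successive centers, it encloses the set in an ellipsoid of any prescribed volume. Its time is polynomial in the dimension and in the encoding lengths of the radius and the volume. For rational $\eta>0$, membership of a rational point in $K_\eta$ can be tested exactly. The gradient of a violated $\phi_{i,\eta}$ gives a separating hyperplane to any required precision, and if this gradient vanishes, then $K_\eta$ is empty.

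*Step 1: deciding whether $K$ is empty.* Since $r$ is unrestricted in (3), the projection of $\Gamma_f$ onto its second and fourth coordinates is $\{(\eta,\|x\|^2)\mid \eta\ge0,\ x\in K_\eta\}$. By (∗), there is a moderate $R_0$ such that a nonempty $K$ contains a point $x_0$ with $\|x_0\|\le R_0$.

If $K$ is empty, then $K_\eta\cap B(0,R_0+1)$ is empty for small $\eta$ by compactness. By (∗), it is empty for a moderate $\eta=\eta_0\le1$.

If $K$ is nonempty, let $M_0\ge1$ be a moderate common Lipschitz constant of the $\phi_{i,\eta}$ on $B(0,R_0+1)$. Since $\phi_{i,\eta}(x_0)\le-\eta$, we have

$$B(x_0,\eta/M_0)\subset K_\eta\cap B(0,R_0+1)\qquad(0<\eta\le1).\tag{7}$$

Thus $K_{\eta_0}\cap B(0,R_0+1)$ is either empty or contains a ball of moderate radius. The ellipsoid method distinguishes these cases. Assume from now on that $K\ne\varnothing$.

*Step 2: choosing the regularization.* For $\varepsilon,\eta>0$ and $r=0$, Slater's condition shows that (3) holds for some $\lambda$ exactly when $x=x(\varepsilon,\eta)$. Take $f(x)=x_j$. The graphs of $x_j(\varepsilon,\eta)$ and $\|x(\varepsilon,\eta)\|^2$ are then defined from $\Gamma_f$ by fixed formulas. So are the limits in Lemma 2.3.

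By (∗), if $x^*$ exists, then $\|x^*\|\le R$ for a moderate $R$, and its coordinates have degree and bit size $L^{O(k+1)}$. By [20], the minimal polynomial of an algebraic number can be recovered in polynomial time from an approximation whose number of bits is polynomial in its degree and bit size. Choose a moderate $\delta<1/10$ such that accuracy $3\delta$ suffices both for this recovery and for isolating the root.

Apply Lemma 2.3 and (∗) to each coordinate and to the squared norm. We obtain one moderate $\varepsilon>0$ such that

$$\|x(\varepsilon,0)-x^*\|\le\delta\ \text{ if }\mathrm{Sol}\ne\varnothing,\qquad\|x(\varepsilon,0)\|\ge R+1\ \text{ if }\mathrm{Sol}=\varnothing.\tag{8}$$

The algorithm takes the smaller of the thresholds for the two cases, so it need not know which case occurs. With $\varepsilon$ fixed, another application gives a moderate $\eta\in(0,1]$ such that

$$\|x(\varepsilon,\eta)-x(\varepsilon,0)\|\le\delta.\tag{9}$$

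*Step 3: approximating $\hat x=x(\varepsilon,\eta)$.* We use the cuts of Lüthi [21]. By Lemma 2.3(i), there is a moderate $\rho\ge R_0+1$ such that $\hat x\in D:=K_\eta\cap B(0,\rho)$. Put

$$F(x)=Tx+\varepsilon x+c,\qquad\psi(x,y)=\langle F(x),x-y\rangle.$$

Let $M$ be a moderate Lipschitz constant for $\psi$ in each argument on $B(0,\rho)$. By strong monotonicity,

$$\psi(\hat x,y)\le0,\qquad\psi(x,\hat x)\ge\varepsilon\|x-\hat x\|^2\qquad(x,y\in D).\tag{10}$$

Put $\alpha=\varepsilon\delta^2/(2M)$ and $D'=D\cap B(\hat x,\varepsilon\alpha^2/M)$. Contracting the ball in (7) towards $\hat x$ shows that $D'$ contains a ball of moderate radius.

Run the ellipsoid method from $B(0,\rho)$ until the volume is smaller than that of this ball. At a center outside $D$, separate it from $D$. At a center $x\in D$, record $x$ and keep the half-space $\{y\mid\psi(x,y)\ge0\}$. If $F(x)=0$ at such a center, then $x=\hat x$ and this step is finished.

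If all recorded centers were farther than $\alpha$ from $\hat x$, then (10) would show that every cut preserves $D'$. This contradicts the final volume. Hence some recorded $x'$ satisfies $\|x'-\hat x\|\le\alpha$, and consequently $\psi(x',y)\le M\alpha$ for all $y\in D$.

We can therefore select a recorded $x''$ with $\psi(x'',y)\le M\alpha$ for every recorded $y$. It satisfies

$$\varepsilon\|x''-\hat x\|^2\le\psi(x'',\hat x)\le\psi(x'',x')+M\alpha\le\varepsilon\delta^2.$$

*Step 4: the exact answer.* By (8) and (9), we have $\|x''\|\le R+3\delta$ if Sol is nonempty, and $\|x''\|\ge R+1-2\delta$ otherwise. These ranges are disjoint. In the first case $\|x''-x^*\|\le3\delta$, so the coordinates of $x^*$ can be recovered exactly. All parameters are moderate, and the total time is $L^{O(k+1)}$. □

**Corollary 3.2.** *Consider the minimization of a rational convex quadratic function subject to arbitrarily many rational linear constraints and a bounded number of rational convex quadratic or second-order cone constraints of arbitrary dimensions. Feasibility and attainment of the infimum are decidable in polynomial time. If the infimum is attained, the least-norm minimizer is exactly computable in polynomial time. No constraint qualification is required.*

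*Proof.* The minimizers are the solutions of the variational inequality for the gradient, which is affine and monotone. The Hessian dimension is bounded, so Theorem 3.2 applies. □

We turn to lower bounds. The Exponential Time Hypothesis (ETH) asserts that 3-SAT requires time exponential in the number of variables. We use two of its consequences. First, 3-SAT with $b$ clauses has no algorithm running in time $2^{o(b)}$ [22]. Second, a clique of size $q$ in a graph with $N$ vertices cannot be detected in time $\varphi(q)N^{o(q)}$ for any computable $\varphi$ [23].

**Theorem 3.3.** *The following statements hold for the problem of deciding whether* $\mathrm{Sol}\ne\varnothing$ *with arbitrary rational $T$, even when $I_2=\varnothing$ and Slater's condition holds.*

(i) *For $k=0$, the problem is NP-hard. Under ETH, it has no algorithm running in time $2^{o(m)}L^{O(1)}$.*

(ii) *Under ETH, the instances with $m=k$ admit no algorithm running in time $\varphi(k)L^{o(k)}$ for any computable $\varphi$.*

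(iii) *For unrestricted $k$, the problem is hard for the existential theory of the reals.*

*Proof.* Use variables $x=(u,y_1,t_1,\dots,y_k,t_k,w)$, where $u\in\mathbb R^b$, the $y_i$ and $w$ are vectors, and the $t_i$ are scalars. Let $G(u,y,t)$ be any rational affine map with as many components as $w$. Put

$$K=\{x\mid u\ge0,\ \|y_i\|^2\le t_i\ (1\le i\le k)\},$$

$$Tx+c=(\mathbf 1-u,\,-2y_1,\,1,\,\dots,\,-2y_k,\,1,\,G(u,y,t)).$$

The variational inequality splits over the factors of $K$. On the paraboloid $\|y'\|^2\le t'$, the function $t'-2\langle y_i,y'\rangle$ has the unique minimizer $(y_i,\|y_i\|^2)$. Hence $x$ is a solution if and only if

$$u\in\{0,1\}^b,\qquad t_i=\|y_i\|^2\quad(1\le i\le k),\qquad G(u,y,t)=0.\tag{11}$$

Here $m=b+k$.

(i) The NP-hardness is classical [5]. For the quantitative statement, encode each clause by requiring that the sum of its three literals equal $1+u'+u''$, with two new binary variables. This is a system (11) with $k=0$ and with $m$ linear in the number of clauses.

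(ii) Let $A$ be the adjacency matrix of a simple graph on $N$ vertices, and let $\Delta=\operatorname{diag}(1,\dots,N)$. For $j=1,\dots,q$, impose on $v_j\in\mathbb R^N$ and $\sigma_j\in\mathbb R$ the equations

$$\|v_j\|^2=1,\qquad\langle v_j,\Delta v_j\rangle=\sigma_j,\qquad\|\Delta v_j\|^2=\sigma_j^2,\qquad\langle\mathbf1,v_j\rangle=1.$$

They imply $\|\Delta v_j-\sigma_jv_j\|^2=0$, so the possible $v_j$ are exactly the standard basis vectors. For $v=\sum_jv_j$, the further equation $\langle v,Av\rangle=q(q-1)$ says that the selected vertices form a clique of size $q$.

By polarization, all these equations are affine in the variables and in the squared norms of

$$v_j,\quad\Delta v_j,\quad v_j+\Delta v_j,\quad\sigma_j\quad(1\le j\le q),\qquad v+Av,\quad v-Av.$$

Take these as the $y_i$, and include their linear relations in $G$. This gives a system (11) of polynomial length with $m=k=4q+2$.

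(iii) Take $b=0$ and scalar $y_i$. Since $2ab=(a+b)^2-a^2-b^2$, every rational system of quadratic equations can be written in the form (11) in polynomial time. Real solvability of such systems is complete for the existential theory of the reals. □

## 4. Examples

On a polyhedron, a monotone affine variational inequality is solvable as soon as $\langle T\bar x+c,\cdot\rangle$ is bounded below on $K$ for some $\bar x\in K$. The first example shows that this test fails with a single quadratic constraint, even when the violation can be made arbitrarily small.

**Example 4.1.** In $\mathbb R^3$, let

$$K=\{x\mid x_1\ge0,\ x_2^2\le x_3\},\qquad Tx=(-x_3,0,x_1),\qquad c=(0,-1,0).$$

The operator $T$ is skew-symmetric, and $k=1$. For $\bar x=(s,0,0)$ with $s>0$,

$$\inf_{y\in K}\langle T\bar x+c,y-\bar x\rangle=-\frac1{4s}.$$

Nevertheless, there is no solution. Testing a solution $x$ in the direction $(1,0,0)$ would give $x_3\le0$, hence $x_2=x_3=0$. Testing with $y=(x_1,t,t^2)$ would then give $-t+x_1t^2\ge0$, which is false for small $t>0$.

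The next example shows, with no complexity hypothesis, that the exponent in Theorem 3.2 has the right order for computing the solution in our representation.

**Example 4.2.** Fix $k\ge1$. For large $N$, choose distinct primes $p_1,\dots,p_k\in[N,2N]$. Use variables $x^i\in\mathbb R^{p_i}$ and $w\in\mathbb R$, and the constraints $\|x^i\|^2\le1/6$. Let $S(x_1,\dots,x_p)=(0,x_1,\dots,x_{p-1})$, and put

$$Tx+c=\Big((2I-S)x^1-e_1,\ \dots,\ (2I-S)x^k-e_1,\ kw-\sum_{i=1}^kx^i_2\Big).$$

We have $\langle Tx,x\rangle\ge\sum_i(\|x^i\|^2-wx^i_2+w^2)>0$ for $x\ne0$, so the solution is unique.

Let $\zeta_i>0$ solve $\zeta+\dots+\zeta^{p_i}=1/6$, and put $\xi_i=\sqrt{\zeta_i}<1/2$. The vector $x^i=(\xi_i,\xi_i^2,\dots,\xi_i^{p_i})$ lies on the boundary of its ball and satisfies

$$(2I-S)x^i-e_1=-(\xi_i^{-1}-2)x^i.$$

These vectors, together with $w=(\zeta_1+\dots+\zeta_k)/k$, therefore form the solution.

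The number $1/\zeta_i$ is a root of the Eisenstein polynomial $X^{p_i}-6(X^{p_i-1}+\dots+1)$, so $\zeta_i$ has degree $p_i$. The degree of a sum of two algebraic numbers of coprime degrees is the product of their degrees [24]. Hence $w$ has degree $p_1\cdots p_k\ge N^k$. For fixed $k$ we have $L=O(N^2)$, so this degree is $\Omega(L^{k/2})$.

**Remark 4.1.** We do not determine the complexity of the monotone decision problem when $k$ is unrestricted. With $T=0$, $c=0$ and $K=\{x\mid x_i^2\le a_i\ \forall i,\ \sum_ix_i\ge b\}$, it contains the question whether $\sum_i\sqrt{a_i}\ge b$. To our knowledge, no polynomial algorithm is known for that question.

## 5. Conclusions

For rational semi-affine variational inequalities on the sets (1), existence is decidable in time $2^{O(m)}L^{O(k+1)}$, and both exponents have the optimal order under ETH. For arbitrary operators, the problem is polynomial when the number of constraints is bounded, NP-complete when only the Hessian dimension is bounded, and hard for the existential theory of the reals in general. For monotone operators, a bounded Hessian dimension already permits exact solution in polynomial time. These are complexity results, and we make no claim about the practical speed of the algorithms.
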